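\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\Large A Short Proof of Linear Convergence of a Unified Primal--Dual
Algorithm for Saddle Point Problems with Quadratic Growth}
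\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Melcher, Jalilzadeh and Yazdandoost Hamedani proved that their generalized
accelerated primal-dual (GAPD) method converges linearly on convex-concave
saddle point problems with two-sided quadratic functional growth (QFG) or
quadratic gradient growth (QGG). We give a short proof of their theorem, with
variable parameters, general Bregman distances and the same bound, under weaker
hypotheses. We regard the projection onto the solution set as a second proximal
step and apply the same three-point inequality to both steps. This yields a
negative term that offsets the movement of the projection. As a result, linear
convergence needs no Lipschitz condition on the gradients of the distance
generating functions, and under QFG it holds for the whole GAPD family,
including optimistic gradient descent-ascent.
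\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be closed convex subsets of finite-dimensional real normed
spaces $\cX$ and $\cY$. For a smooth convex-concave function $f$, consider the
saddle point (SP) problem
\begin{equation}\label{eq:sp}
\min_{x\in X}\max_{y\in Y} f(x,y).
\end{equation}
The GAPD method of \cite{MJY} interpolates between optimistic gradient
descent-ascent (OGDA) and the accelerated primal-dual (APD) method of \cite{HA}.
The main theorem of that paper \cite[Theorem~4.4]{MJY} bounds the Bregman
distance from the iterates $z_k$ to the solution set when strong
convexity-strong concavity is relaxed to two-sided QFG or QGG. A choice of
parameters \cite[Corollary~4.5]{MJY} then turns the bound into a linear rate.

These growth conditions allow many solutions. The iterate $z_k$ is therefore
compared with its projection $\bar z_k$ onto the solution set, and the
difficulty is that $\bar z_k$ moves. The proof in \cite{MJY} charges all of this
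movement to the length of the step, using the smoothness of the distance
generating functions. We observe that the movement also brings a gain:
replacing $\bar z_k$ by $\bar z_{k+1}$ lowers the Bregman distance to $z_{k+1}$
by at least $\frac12\|\bar z_{k+1}-\bar z_k\|^2$. For suitably bounded
step-sizes, including those selected in \cite{MJY}, the gain absorbs every term
that involves the movement.

\subsection{Related Work}
\noindent{\bf Minimization Problems.}
The one-sided QFG and QGG conditions are studied in \cite{NNG}, and growth
measured by a Bregman distance is used in \cite{ZDGP}. Our main tool is the
three-point inequality of Chen and Teboulle \cite{CT}. Its special case for
projections, the Pythagorean inequality, is due to Bregman \cite{Bregman}.

\noindent{\bf Saddle Point Problems.}
The closest work is \cite{MJY}, which contains the only earlier proof of the
theorem that we know of. The treatment of the alternating primal step comes
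from \cite{HA}, and the view of OGDA as a perturbed proximal point step from
\cite{MOP}. Linear rates with non-unique solutions are also known for Euclidean
OGDA under metric subregularity \cite{WLZL}, and for the primal-dual hybrid
gradient method under growth of a smoothed gap \cite{Fercoq}.

\noindent{\bf Variational Inequalities.}
Energies with a cross term, like the one used below, appear in \cite{MT,KLL}.
The linear rates in those papers rest on strong monotonicity or a
generalization of it, and the comparison point is fixed. Popov's method is
analyzed under growth relative to a solution set in \cite{VNS}.

\paragraph{Contribution}
We prove a theorem that contains \cite[Theorem~4.4]{MJY} from a single lemma.
The primal and dual updates are treated as one proximal step, and one monotone
energy replaces the telescoping sums. No orthogonality relation between
solutions is needed, and under QFG the perturbation estimate for the gradient
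operator disappears. The linear rate no longer depends on the Lipschitz
continuity of the projection \cite[Lemma~4.3]{MJY}, on the smoothness
hypothesis behind it, or on the quadratic equations of
\cite[Appendix~A]{MJY}.

The hypothesis of the original theorem is itself an inequality for the
remainder of an energy estimate, and we keep that framework. We also take from
\cite{MJY} the comparison point $\bar z_k$ and the Young estimates that match
its hypothesis. The estimate behind its projection lemma survives as the one
line \eqref{eq:drift}, which is needed only to cover step-sizes with no
a priori bound.

\section{Assumptions and Definitions}
\paragraph{Notation}
Put $\cZ=\cX\times\cY$ and $Z=X\times Y$, and write $z=(x,y)$. All norms are
denoted by $\|\cdot\|$, and gradients are measured in the dual norms. A
\emph{weight} $W=\diag(w_x,w_y)$ multiplies the two blocks of a primal or dual
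vector by the real numbers $w_x$ and $w_y$. The order $\preceq$ and the positive
part $[W]_+$ are entrywise. We set $\|z\|_W^2=w_x\|x\|^2+w_y\|y\|^2$ for weights
of either sign, and omit $W$ when it is the identity $\bI$. Young's inequality
is always applied block by block.

\begin{assumption}[Convexity, Concavity and Smoothness]\label{as:f}
The function $f:\cZ\to\mathbb R$ is differentiable, convex in $x$ and concave in
$y$, and the set $Z^*$ of saddle points of \eqref{eq:sp} is nonempty. For some
$L_{xx},L_{xy},L_{yy}\ge0$ and $L_{yx}>0$, and all $z,z'\in\cZ$,
\begin{align*}
\|\nabla_xf(z)-\nabla_xf(z')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yf(z)-\nabla_yf(z')\|&\le L_{yx}\|x-x'\|+L_{yy}\|y-y'\|.
\end{align*}
\end{assumption}

Let $F=(\nabla_xf,-\nabla_yf)$ and
$\bS=2\diag(L_{xx}^2+L_{yx}^2,\,L_{xy}^2+L_{yy}^2)$. Squaring and adding the two
bounds gives
\begin{equation}\label{eq:lip}
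\|F(z)-F(z')\|^2\le\|z-z'\|_{\bS}^2 .
\end{equation}
For $z\in Z$ and $z^*\in Z^*$, convexity-concavity and the saddle point property
give
\begin{equation}\label{eq:gap}
\ip{F(z),z-z^*}\ge f(x,y^*)-f(x^*,y)\ge0,
\qquad \ip{F(z^*),z-z^*}\ge0 .
\end{equation}
Recall also that $Z^*=X^*\times Y^*$, where $X^*$ and $Y^*$ are the closed
convex sets of minimax and maximin points \cite[Lemma~36.2]{Rock}.

\begin{definition}[Bregman Distance and Projection]
Let $\psi_\cX:\cX\to\mathbb R$ be differentiable and $1$-strongly convex, and put
\[
\bD_\cX(x,x')=\psi_\cX(x)-\psi_\cX(x')-\ip{\nabla\psi_\cX(x'),x-x'}.
\]
Define $\bD_\cY$ from $\psi_\cY$ in the same way, and let
$\psi(z)=\psi_\cX(x)+\psi_\cY(y)$. For a weight $W$, set
\[
\bD^W(z,z')=w_x\bD_\cX(x,x')+w_y\bD_\cY(y,y'),\quad
\bar z=\argmin_{v\in Z^*}\bD(v,z),\quad
\bd^W(z)=\bD^W(\bar z,z).
\]
\end{definition}

Both $\bD^W$ and $\bd^W$ are linear and nondecreasing in $W$, and
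$\bD^W(z,z')\ge\frac12\|z-z'\|_W^2$ for $W\succeq0$. Suppose that $W\succ0$ and
that $z'$ minimizes $\ip{g,\cdot}+\bD^W(\cdot,z)$ over a convex set $U$.
First-order optimality, followed by expansion of the three distances, gives the
\emph{three-point inequality}: for all $v\in U$,
\begin{equation}\label{eq:three}
\begin{aligned}
\ip{g,z'-v}&\le\ip{W(\nabla\psi(z')-\nabla\psi(z)),v-z'}\\
&=\bD^W(v,z)-\bD^W(z',z)-\bD^W(v,z').
\end{aligned}
\end{equation}
Take $g=0$ and $U=Z^*$. Since $Z^*$ is a product, $z'=\bar z$ for every
$W\succ0$. Hence
\begin{equation}\label{eq:pyth}
\bD^W(v,z)\ge\bd^W(z)+\tfrac12\|v-\bar z\|_W^2
\qquad(v\in Z^*,\ z\in\cZ),
\end{equation}
and this extends to $W\succeq0$ by continuity.

\begin{definition}[Two-Sided QFG and QGG \cite{MJY}]
Let $\bM=\diag(\mu_x,\mu_y)\succ0$. The two growth conditions require,
respectively, that for all $z\in Z$ and $z^*\in Z^*$,
\begin{align}
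f(x,y^*)-f(x^*,y)&\ge\bd^{\bM}(z),\tag{QFG}\\
\ip{F(z)-F(\bar z),z-\bar z}&\ge2\,\bd^{\bM}(z).\tag{QGG}
\end{align}
\end{definition}

\section{The GAPD Method}
The parameters are $\tau_k,\sigma_k,\alpha_k>0$, $\beta_k\ge0$ and
$\theta_k\in[0,1]$, the ranges on which the analysis in \cite{MJY} also relies.
Start from $z_{-1}=z_0\in\cZ$ and write
$q_k=(q_k^x,-q_k^y)=F(z_k)-F(z_{k-1})$. For $k\ge0$, GAPD computes
\begin{align*}
y_{k+1}&=\argmin_{y\in Y}\Big\{-\ip{\nabla_yf(x_k,y_k)+\alpha_kq_k^y,\,y}
          +\tfrac1{\sigma_k}\bD_\cY(y,y_k)\Big\},\\
s_k&=\theta_k\nabla_xf(x_k,y_{k+1})+(1-\theta_k)\nabla_xf(x_k,y_k)+\beta_kq_k^x,\\
x_{k+1}&=\argmin_{x\in X}\Big\{\ip{s_k,x}+\tfrac1{\tau_k}\bD_\cX(x,x_k)\Big\}.
\end{align*}
The choice $\theta_k=0$ is OGDA, and $(\theta_k,\beta_k)=(1,0)$ is APD. Define
\begin{gather*}
A_k=\diag(\tau_k^{-1},\sigma_k^{-1}),\qquad B_k=\diag(\beta_k,\alpha_k),\qquad
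C_k=\diag(1-\theta_k,1),\\
h_k=(1-\theta_k)F(z_{k+1})
 +\theta_k\big(\nabla_xf(x_k,y_{k+1}),\,-\nabla_yf(x_{k+1},y_{k+1})\big).
\end{gather*}
The two blocks of $h_k+B_kq_k-C_kq_{k+1}$ are $s_k$ and
$-\nabla_yf(z_k)-\alpha_kq_k^y$. An iteration is therefore a single proximal
step:
\begin{equation}\label{eq:step}
z_{k+1}=\argmin_{z\in Z}\big\{\ip{h_k+B_kq_k-C_kq_{k+1},\,z}+\bD^{A_k}(z,z_k)\big\}.
\end{equation}

\section{Convergence Analysis}
We begin with the effect of one iteration followed by one projection.

\begin{assumption}\label{as:growth}
At least one of {\rm(QFG)} and {\rm(QGG)} holds.
\end{assumption}

Fix $\gamma>0$. According to the growth condition in use, put
\[
(\bM_k,\rho_k)=
\begin{cases}
(\bM,\ 0)&\text{under QFG},\\
\big((1-\theta_k)(2\bM-\gamma^{-1}\bS),\ (1-\theta_k)\gamma\big)&\text{under QGG}.
\end{cases}
\]
Let $e_k=z_k-\bar z_k$ be the error and $\delta_k=\bar z_{k+1}-\bar z_k$ the
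movement of the projection. With $J=\diag(L_{xx},0)$, define as in \cite{MJY}
\[
\Lambda_k=\ip{B_kq_k,z_k-z_{k+1}}-\bD^{A_k-\theta_kJ}(z_{k+1},z_k).
\]

\begin{lemma}\label{lem:one}
Under Assumptions \ref{as:f} and \ref{as:growth}, for every $k\ge0$,
\begin{align*}
\bd^{A_k+\bM_k}(z_{k+1})-\ip{C_kq_{k+1},e_{k+1}}
&\le\bd^{A_k}(z_k)-\ip{B_kq_k,e_k}+\Lambda_k\\
&\quad+\ip{C_kq_{k+1},\delta_k}-\tfrac12\|\delta_k\|^2_{A_k-\rho_k\bI}.
\end{align*}
\end{lemma}

\begin{proof}
Omit the index $k$, except on $\bM_k$, and write $+$ for $k+1$. Let
$w=z_+-\bar z$. Apply \eqref{eq:three} to the step \eqref{eq:step} and
\eqref{eq:pyth} to the projection of $z_+$, both with $v=\bar z$ and $W=A$:
\[
\ip{h+Bq-Cq_+,w}\le\bd^A(z)-\bD^A(z_+,z)-\bd^A(z_+)-\tfrac12\|\delta\|_A^2 .
\]
Substitute $w=e+(z_+-z)$ in $\ip{Bq,w}$ and $w=e_++\delta$ in $\ip{Cq_+,w}$. The
lemma then follows from
\begin{equation}\label{eq:growth}
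\ip{h,w}+\theta L_{xx}\bD_\cX(x_+,x)\ge\bd^{\bM_k}(z_+)-\tfrac\rho2\|\delta\|^2,
\end{equation}
which we now prove. Convexity and $L_{xx}$-smoothness in $x$, and concavity in
$y$, give
\begin{align*}
\ip{\nabla_xf(x,y_+),x_+-\bar x}+L_{xx}\bD_\cX(x_+,x)&\ge f(x_+,y_+)-f(\bar x,y_+),\\
-\ip{\nabla_yf(x_+,y_+),y_+-\bar y}&\ge f(x_+,\bar y)-f(x_+,y_+).
\end{align*}
So the left side of \eqref{eq:growth} is at least
$(1-\theta)\ip{F(z_+),w}+\theta G$, where $G=f(x_+,\bar y)-f(\bar x,y_+)$.

Under QFG we have $\ip{F(z_+),w}\ge G\ge\bd^{\bM}(z_+)$ by \eqref{eq:gap}, and
\eqref{eq:growth} follows. Under QGG, \eqref{eq:gap} shows that $G$,
$\ip{F(\bar z_+),\delta}$ and $\ip{F(\bar z_+),e_+}$ are nonnegative. By QGG,
Young's inequality and \eqref{eq:lip},
\[
\ip{F(z_+),w}\ge\ip{F(z_+)-F(\bar z_+),e_++\delta}
\ge2\,\bd^{\bM}(z_+)-\tfrac1{2\gamma}\|e_+\|_{\bS}^2-\tfrac\gamma2\|\delta\|^2 .
\]
Since $\frac12\|e_+\|^2_{\bS}\le\bd^{\bS}(z_+)$, we again obtain
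\eqref{eq:growth}.
\end{proof}

Next we state the conditions on the parameters. Let $t_0=1$ and
$t_k=\prod_{j=1}^k\alpha_j^{-1}$. Fix a weight $\Upsilon\succ0$, and put
\[
\eta_k=\nabla\psi(z_{k+1})-\nabla\psi(z_k),\qquad
N_k=\big[\rho_k\bI+\Upsilon^{-1}C_k^2-A_k\big]_+ .
\]

\begin{assumption}\label{as:step}
For every $k\ge0$,
\begin{subequations}
\begin{gather}
t_{k+1}B_{k+1}=t_kC_k,\label{eq:a}\\
t_{k+1}A_{k+1}\preceq t_k(A_k+\bM_k),\label{eq:b}\\
\Lambda_k-\tfrac12\|q_k\|^2_{\Upsilon^{-1}B_k}
+\tfrac12\|q_{k+1}\|^2_{\Upsilon+\Upsilon^{-1}C_k}
+\tfrac12\|\eta_k\|^2_{N_k}\le0 .\label{eq:c}
\end{gather}
\end{subequations}
\end{assumption}

\begin{remark}
The hypotheses of \cite[Theorem~4.4]{MJY} imply Assumption \ref{as:step}. There
$\nabla\psi_\cX$ and $\nabla\psi_\cY$ are assumed Lipschitz, with constants
forming a weight $\bL_\psi$, and \eqref{eq:a}--\eqref{eq:c} are required with
\begin{align*}
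\varsigma_k\bM-\gamma^{-1}(1-\theta_k)\bS
 &\quad\text{in place of}\quad\bM_k,\\
\|z_{k+1}-z_k\|^2_{(\gamma(1-\theta_k)\bI+\Upsilon^{-1}C_k^2)\bL_\psi^2}
 &\quad\text{in place of}\quad\|\eta_k\|^2_{N_k}.
\end{align*}
Here $\varsigma_k=\theta_k$ under QFG and $\varsigma_k=2(1-\theta_k)$ under QGG.
(The weight $\Upsilon^{-1}C_k$ is written there as
$\Upsilon^{-1}B_{k+1}t_{k+1}/t_k$, which is the same by \eqref{eq:a}.) The first
substitute is $\preceq\bM_k$, and the second is at least $\|\eta_k\|^2_{N_k}$.
The next theorem has the same conclusion as \cite[Theorem~4.4]{MJY}, and so
contains it.
\end{remark}

\begin{theorem}[Convergence rate of GAPD]\label{thm:main}
Under Assumptions \ref{as:f}, \ref{as:growth} and \ref{as:step}, for every
$K\ge1$,
\[
\bD^{A_K-\Upsilon B_K}(\bar z_K,z_K)\le\frac{t_0}{t_K}\,\bD^{A_0}(\bar z_0,z_0).
\]
\end{theorem}

\begin{proof}
Define the energy
\[
V_k=\bd^{A_k}(z_k)-\ip{B_kq_k,e_k}+\tfrac12\|q_k\|^2_{\Upsilon^{-1}B_k}.
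\]
Then $V_0=\bd^{A_0}(z_0)$ because $q_0=0$, and Young's inequality gives
\[
V_K\ge\bd^{A_K}(z_K)-\tfrac12\|e_K\|^2_{\Upsilon B_K}\ge\bd^{A_K-\Upsilon B_K}(z_K).
\]
It thus suffices to show that $t_kV_k$ is nonincreasing. By Young's inequality,
the last two terms in Lemma \ref{lem:one} add up to at most
$\frac12\|q_{k+1}\|_\Upsilon^2+\frac12\|\delta_k\|^2_{N_k}$. With \eqref{eq:a}
and \eqref{eq:b}, the lemma therefore gives
\[
\frac{t_{k+1}}{t_k}V_{k+1}-V_k\le
\Lambda_k-\tfrac12\|q_k\|^2_{\Upsilon^{-1}B_k}
+\tfrac12\|q_{k+1}\|^2_{\Upsilon+\Upsilon^{-1}C_k}
+\tfrac12\|\delta_k\|^2_{N_k}.
\]
If $N_k=0$, the right side is nonpositive by \eqref{eq:c}. In general, add
\eqref{eq:pyth} with $W=N_k$ for $(v,z)=(\bar z_k,z_{k+1})$ and for
$(v,z)=(\bar z_{k+1},z_k)$. The values of $\psi$ cancel, leaving
\begin{equation}\label{eq:drift}
\|\delta_k\|_{N_k}^2\le\ip{N_k\eta_k,\delta_k}\le\|\eta_k\|_{N_k}\|\delta_k\|_{N_k}.
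\end{equation}
Hence $\|\delta_k\|_{N_k}\le\|\eta_k\|_{N_k}$, and \eqref{eq:c} applies again.
\end{proof}

To obtain a linear rate, we take step-sizes for which $N_k=0$. Neither
\eqref{eq:drift} nor any Lipschitz property of $\nabla\psi$ is then involved.

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{as:f} and \ref{as:growth} hold. Let $L$ be the square root
of the larger entry of $\bS$, and let $\mu=\min\{\mu_x,\mu_y\}$. Choose constant
parameters with
\begin{align*}
&\text{under QFG:}&&\theta\in[0,1],&&m=\mu,&&\tau^{-1}=4L,\\
&\text{under QGG:}&&\theta\in[0,1),&&m=(1-\theta)\mu,&&\tau^{-1}=4L+(1-\theta)L^2/\mu,
\end{align*}
and $\sigma=\tau$, $\alpha=(1+m\tau)^{-1}$, $\beta=\alpha(1-\theta)$. Then, for
every $K\ge1$,
\[
\bD(\bar z_K,z_K)\le\tfrac43\,\alpha^K\,\bD(\bar z_0,z_0).
\]
\end{corollary}

\begin{proof}
For any parameters, \eqref{eq:c} holds with $\Upsilon=\bI$ provided that
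\begin{equation}\label{eq:suff}
A_k\succeq\rho_k\bI+C_k^2\qquad\text{and}\qquad A_k\succeq B_k+2\bS+\theta_kJ .
\end{equation}
Indeed, the first condition says that $N_k=0$. By Young's inequality,
$C_k\preceq\bI$ and \eqref{eq:lip}, the left side of \eqref{eq:c} is then at most
$\frac12\|z_{k+1}-z_k\|^2_{B_k+2\bS}-\bD^{A_k-\theta_kJ}(z_{k+1},z_k)$, which is
nonpositive by the second condition.

Dividing $f$ by $L$ and multiplying $\tau$ and $\sigma$ by $L$ changes neither
the iterates nor $\alpha$, so we may assume $L=1$. Take $\gamma=1/\mu$. Then
$\bM_k\succeq m\bI$, so \eqref{eq:a} and \eqref{eq:b} hold with
$t_k=\alpha^{-k}$. Moreover $A_k=(4+\rho_k)\bI$ and $B_k,C_k,\bS,J\preceq\bI$,
so \eqref{eq:suff} holds and $A_K-B_K\succeq\frac34A_0$. Now apply Theorem
\ref{thm:main}.
\end{proof}

\begin{remark}
The constant parameters of \cite[Corollary~4.5]{MJY} are covered in the same
way. They have $\beta=\alpha(1-\theta)$,
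$A=\frac{\alpha\varsigma}{2(1-\alpha)}\bM$ and
$\gamma^{-1}(1-\theta)\bS\preceq\frac\varsigma2\bM$, which gives \eqref{eq:a} and
\eqref{eq:b}. The value of $\alpha$ there is the least one for which
\[
A\succeq B+2\bS+\theta J+L_\psi^2\big(\gamma(1-\theta)\bI+C^2\big),
\]
where $L_\psi\ge1$ is the larger entry of $\bL_\psi$. This implies
\eqref{eq:suff}.
\end{remark}

\begin{remark}
With $\kappa=L/\mu$, the iteration factor $1/(1-\alpha)$ in Corollary
\ref{cor:rate} equals $1+4\kappa$ under QFG and
$1+4\kappa/(1-\theta)+\kappa^2$ under QGG. Up to absolute constants, the bounds
in \cite[Corollary~4.5]{MJY} contain $(L^2+L_\psi^2)/\mu\ge2\kappa$ in place of
$\kappa$, and $L_\psi^2\kappa^2$ in place of $\kappa^2$, so ours are never of
larger order. Corollary \ref{cor:rate} also covers two cases outside that
result: OGDA under QFG, and generators such as $\frac12x^2+\exp(x^2)$, whose
gradient is not Lipschitz. It does not conflict with the slow convergence
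observed for the entropy in \cite[Section~6.3]{MJY}, where growth relative to
the entropic distance is not verified.
\end{remark}

\section{Conclusion and Future Directions}
The convergence theorem for GAPD follows from the three-point inequality,
applied to the step of the method and to the projection onto the solution set.
Keeping the quadratic term from the second application shortens the choice of
parameters and removes the smoothness hypothesis on the Bregman distance.

For quadratic generators, QGG implies QFG with the same constants
\cite[Theorem~2.1]{MJY}, so Corollary \ref{cor:rate} gives the factor
$1+4\kappa$ under either condition. We do not know whether the term $\kappa^2$
under QGG can be removed for arbitrary generators.

\end{document}
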